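# Backtracking Search with Dynamic Variable Orderings Attains Adaptive Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Dalmao and Pitassi showed that backtracking search with component caching (#DPLL-Cache) solves #SAT, Bayesian inference and other sum-of-products problems in time exponential only in branch width. That bound, like its later extension to fractional hypertree width, uses a static variable ordering. We determine what the same algorithm can do with a dynamic one.

We give a deterministic branching rule under which it solves every instance of size $M$ and adaptive width $k$, over any commutative semiring, in time $M^{O(k\log(k+1))}$. On every hypergraph the exponent is within a logarithmic factor of the best that any rule achieves. The search also yields decision circuits and resolution refutations of that size. Finally, we settle the open problem of Bacchus et al. with formulas on which #DPLL-Cache takes polynomial time, while all the competing algorithms they consider take time $2^{n-o(n)}$.

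## 1. Introduction

Model counting (#SAT) and inference in Bayesian networks (BAYES) both ask for a sum, over all assignments, of a product of local functions. Bacchus, Dalmao and Pitassi (2009) proved that backtracking solves this general problem, SUMPROD, as efficiently as dynamic programming does. Their algorithm, #DPLL-Cache, assigns one variable at a time, splits what remains into components, and remembers the value of each component. On a formula with $n$ variables and branch width $w$ it runs in time $n^{O(1)}2^{O(w)}$ (their Theorem 2).

Their proof queries the variables in the same order on every branch. They showed by an example that changing the order from branch to branch can help. However, no general guarantee that exploits this freedom seems to have been published.

This paper gives one. With a suitable dynamic ordering, branch width can be replaced by *adaptive width*. This measure can be bounded even when branch width, hypertree width and fractional hypertree width are all unbounded. The bound of Bacchus et al. is recovered as the case of adaptive width 1. A lower bound shows that adaptive width marks exactly where the algorithm stops being polynomial.

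We change nothing in the algorithm except the choice of the next variable. It does not subtract, partition its tables, or combine several decompositions. Its trace is therefore a *decision circuit*, or decision-DNNF (Huang & Darwiche, 2007). This asks for much more than a running time, since decision circuits can be exponentially larger than other circuits that support counting (Beame, Li, Roy, & Suciu, 2013). The main difficulty comes from this restriction: the search has to find a good separator while paying for every variable it inspects.

Section 2 reviews the width measures and earlier algorithms. Section 3 states the upper bounds. Section 4 compares #DPLL-Cache with other algorithms and answers the open problem. Section 5 closes, and the appendix contains all proofs.

## 2. Background

### 2.1 Sum-of-Products

An instance consists of a hypergraph $H=(V,E)$ and a function $f_e$ on the variables of each edge $e$. There are $n$ variables and $m$ nonempty edges, and every variable lies in an edge. Function values lie in a commutative semiring, whose operations take unit time. The task is to compute
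$$\bigoplus_{\alpha}\ \bigotimes_{e\in E} f_e(\alpha|_e),$$
where $\alpha$ ranges over all assignments.

Each $f_e$ is given by its values on a nonempty list $R_e$ of tuples, and is zero elsewhere. The *size* of the instance is $M=2+\sum_e|e|\,|R_e|$. A *solution* is an assignment that agrees with a tuple of every $R_e$.

Two variables are neighbors if they share an edge. We write $\partial C$ for the set of neighbors of $C$ outside $C$, and $\|\gamma\|$ for the total of a weight function $\gamma$. Logarithms have base 2.

### 2.2 Notions of Width

A *tree decomposition* is a tree of subsets of $V$, called bags, such that each edge lies in a bag and the bags containing any one variable form a subtree. A *fractional independent set* is a function $\mu:V\to\mathbb R_{\ge0}$ with $\mu(e)\le1$ for every edge, where $\mu(S)=\sum_{v\in S}\mu(v)$.

**Definition 1** (Grohe & Marx, 2014; Marx, 2011). With $T$ ranging over tree decompositions and $\mu$ over fractional independent sets, the *fractional hypertree width* and the *adaptive width* are
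$$\mathrm{fhw}(H)=\min_T\max_\mu\max_{S\in T}\mu(S),\qquad \mathrm{adw}(H)=\max_\mu\min_T\max_{S\in T}\mu(S).$$

Thus $1\le\mathrm{adw}(H)\le\mathrm{fhw}(H)\le m$, and $\mathrm{fhw}(H)$ is at most the tree width plus one. Marx (2011) constructed a class with bounded adaptive width and unbounded fractional hypertree width. A class has bounded adaptive width if and only if it has bounded *submodular width* (Marx, 2013, Theorem 1.5 of the arXiv version).

### 2.3 Exact Algorithms for SUMPROD

Bacchus et al. compare their algorithm with variable elimination (VE), recursive conditioning (RC) and AND/OR search. They also consider RC-Cache$^+$ and AND/OR-Cache$^+$, which may reorder variables within a separator, and DDP (Bayardo & Pehoushek, 2000), which finds components during search but has no cache.

Later work reached fractional hypertree width by variable elimination (Abo Khamis, Ngo, & Rudra, 2016), by circuits (Olteanu & Závodný, 2015), and by DPLL with caching under a static ordering (Capelli & Irwin, 2024). To our knowledge this is the best published guarantee for backtracking on tables.

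Other methods go further for the decision problem. Marx (2013) and Abo Khamis, Ngo and Suciu (2017) achieve an exponent governed by submodular width, with a superpolynomial factor that depends on $H$. They cover the solutions by overlapping pieces, and the resulting circuits are nondeterministic (Berkholz & Vinall-Smeeth, 2025; see also *A Tractable Circuit Map*, 2027). The overlap obstructs counting (Abo Khamis & Chen, 2026). Krishnakumar and Roth (2026) note the gap that remains for counting between fractional hypertree width and adaptive width.

## 3. Using DPLL with a Dynamic Ordering

Algorithm 1 is #DPLL-Cache for SUMPROD, written with one recursive call per component. Here $\alpha$ holds the assignments made by the calls on the stack, and $C$ is a component of the unassigned variables. The answer is the product of $\mathrm{Solve}(C,\emptyset)$ over the components of $H$.

**Algorithm 1:** $\mathrm{Solve}(C,\alpha)$

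1. If the *key* $(C,\alpha|_{\partial C})$ is in the cache, return its value.
2. **Choose** $v\in C$, and set $p=0$.
3. For each value $a$ of $v$, let $\alpha'=\alpha\cup\{v=a\}$. Reject $a$ if some edge containing $v$ has no tuple agreeing with $\alpha'$. Otherwise add to $p$ the product of
   - $f_e(\alpha')$, over the edges with $e\cap C=\{v\}$, and
   - $\mathrm{Solve}(C',\alpha')$, over the components $C'$ of $C\setminus\{v\}$.
4. Store $p$ under the key and return it.

A key is *expanded* if its call reaches line 2. A *branching rule* makes the choice on that line, and may use the history of the current branch.

**Theorem 1.** There is a deterministic branching rule, computable in time $M^{O(1)}$, under which Algorithm 1 solves every SUMPROD instance of adaptive width $k$ in time $M^{O(k\log(k+1))}$. The expanded keys form a decision circuit of that size for the set of solutions.

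The rule is not given $k$ or a decomposition, and it does not depend on the semiring. It also gives a time-space tradeoff.

**Theorem 2.** With the same rule and no cache, Algorithm 1 runs in time $M^{O(k\log(k+1)\log M)}$ and space $M^{O(1)}$. The exponent of the space bound does not depend on $k$.

For #SAT the gain comes from groups of clauses that have few satisfying assignments. An *$N$-cover* of a CNF formula $\phi$ is a hypergraph on its variables, with each clause allotted to an edge that contains its variables. Each edge $e$ comes with a decision tree over $e$ having at most $N$ leaves. Every leaf either falsifies a clause allotted to $e$ or assigns all of $e$.

**Theorem 3.** Suppose $\phi$ has an $N$-cover with $m$ edges and adaptive width $k$. Then #DPLL-Cache, applied to $\phi$ itself, has an execution that takes time $(|\phi|\,mN)^{O(k\log(k+1))}$. Given the cover, the execution can be found within this time. If $\phi$ is unsatisfiable, it has a resolution refutation of this size.

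For a formula of branch width $w$, take as edges the bags of a tree decomposition of width $O(w)$, with complete decision trees. Then $k=1$ and $N=2^{O(w)}$, and Theorem 3 gives the bound of Bacchus et al.

**The idea of the rule.** Small adaptive width provides a family of separators indexed by a threshold $t\in[0,1]$. For each solution most of them are cheap, but which ones depends on the solution. The rule searches for $t$ by steering a random walk on dyadic intervals. Whenever a query is expensive, it uses up entropy in nearby tables, and the walk can move there to recover the loss. A second potential function keeps new separators away from what remains of the old ones. Finally, an encoding argument shows that few distinct keys arise, although different branches cut the instance in different places.

We borrow several ideas. Sorting variables into dyadic scales, and closing a separator under coarser neighbors, comes from the rounding argument of Marx (2013). The linear program and ball growing in Lemma 1 follow Leighton and Rao (1999) and Korchemna et al. (2024). Lanzinger (2026) also relates fractional separators to adaptive width. The steering is an instance of pessimistic estimators (Raghavan, 1988).

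## 4. Comparing Algorithms

Call an algorithm a *fixed-decomposition algorithm* if it selects one tree decomposition, possibly after reading the instance, and takes at least one step for each assignment to a bag that extends to a solution.

Tabular VE, RC and AND/OR search are of this kind, as are the two $+$ versions defined by Bacchus et al. For VE the bags are the scopes of the products it forms. For the others, a bag consists of the label of a node and the variables instantiated at that node or chain. Their caches are indexed by assignments to labels, and propagation never discards an assignment that extends to a solution.

**Theorem 4.** Fix a hypergraph $H$. The constants below may depend on $H$.

(a) There are arbitrarily large instances on $H$ on which Algorithm 1 takes $\Omega(M^{\mathrm{adw}(H)})$ steps under every branching rule.

(b) There are arbitrarily large instances on $H$ on which every fixed-decomposition algorithm takes $\Omega(M^{\mathrm{fhw}(H)})$ steps.

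Both parts use the standard product instances of Atserias, Grohe and Marx (2013). Related circuit lower bounds are due to Olteanu and Závodný (2015) and Berkholz and Vinall-Smeeth (2025). Combining Theorems 1 and 4 with the class of Marx (2011) gives the following, with no complexity assumption.

**Corollary 1.** Algorithm 1 can be run in polynomial time on a class of hypergraphs if and only if the class has bounded adaptive width. On some such classes no fixed-decomposition algorithm is polynomial.

For #SAT, Theorems 6 and 7 of Bacchus et al. separate dynamic from static orderings. In terms of the number $n$ of variables, their gap is $n^{O(\log n)}$ against $2^{\Omega(n^{1/10})}$. They conjectured that #DPLL-Cache is also superpolynomially faster than RC-Cache$^+$, AND/OR-Cache$^+$ and DDP. Both gaps can be made almost as large as possible.

**Theorem 5.**

(a) There are CNF formulas of polynomial size that #DPLL-Cache solves in polynomial time, while DDP and all fixed-decomposition algorithms need $2^{n-o(n)}$ steps.

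(b) For every $\varepsilon>0$ there are CNF formulas of polynomial size that #DPLL solves in polynomial time without caching, while #DPLL-Cache needs $2^{(1-\varepsilon)n}$ steps under every static ordering.

Exponential separations between related static and dynamic circuit classes were proved by Capelli (2017) and Calì and Razgon (2025). Part (a) uses redundant clauses, in the spirit of Beame, Impagliazzo, Pitassi and Segerlind (2003). It concerns the algorithms as defined, which do not remove such clauses. Part (b) adapts the indirect storage access function of Breitbart, Hunt and Rosenkrantz (1995).

## 5. Final Remarks

A fixed decomposition is limited by fractional hypertree width, whereas backtracking with a dynamic ordering reaches adaptive width. In Definition 1 the two measures differ only in the order of a minimum and a maximum.

The results are theoretical. The constants in the exponent are very large, and the rule is not proposed as a practical heuristic. For deciding a fixed small query, the algorithms based on submodular width have better exponents. Theorem 2 uses polynomial space, where the tradeoff of Bacchus et al. uses linear space. We leave open the exact exponent of backtracking between $k$ and $O(k\log(k+1))$.

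## Appendix A. Proofs

Throughout, $k=\mathrm{adw}(H)$, $L=\lceil\log M\rceil$ and $\theta=101/100$. The variables are numbered. A *cell of level $j$*, for $0\le j\le L+1$, is an interval $[a2^{-j},(a+1)2^{-j}]\subseteq[0,1]$ with $a$ an integer. Cells of level $L+1$ are *final*, and their midpoints are the *thresholds*. We write $\mathbf E_t$ for the average over thresholds.

### A.1 Lemmas Relating Adaptive Width and Separators

A *sweep* gives each edge a weight $s(e)\ge1/m$ and a position $d(e)\in[0,1]$ such that
$$|d(e)-d(f)|\le x(v):=\sum_{g\ni v}s(g)\qquad\text{whenever }v\in e\cap f.$$
An edge is *live* if it contains a variable with $x(v)<1$. Let $E^0$ be the set of live edges with $d(e)<1$, and $E^1$ the set of live edges with $d(e)>0$. The sweep is *balanced* for $\gamma:E\to\mathbb Q_{>0}$ if $\gamma(E^b)\le\frac{23}{24}\|\gamma\|$ for $b=0,1$.

**Lemma 1.** For any $\gamma$, a balanced sweep with $\|s\|=O(k\log(k+1))$ can be found in polynomial time. Its weights are multiples of $1/m$.

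**Proof:** Normalize so that $\|\gamma\|=1$. Call $S\subseteq V$ *central* if the edges meeting any one component of $H-S$ have weight at most $1/2$. Every tree decomposition has a central bag: place each edge at a bag containing it, and take a weighted centroid of the tree. So for every fractional independent set $\mu$ there is a central $S$ with $\mu(S)\le k$.

By the minimax theorem, some distribution on central sets has $\mathbf E\,\mu(S)\le k$ for all $\mu$. By linear programming duality there is $\sigma:E\to\mathbb R_{\ge0}$ with $\|\sigma\|\le k$ and
$$y(v):=\sum_{e\ni v}\sigma(e)\ge\Pr[v\in S].$$
Let $\Delta(e,f)$ be the least $y$-weight of a path from a variable of $e$ to a variable of $f$, endpoints included, capped at 1. Two edges drawn independently from $\gamma$ meet the same component of $H-S$ with probability at most $1/2$. Hence
$$\sum_{e,f}\gamma(e)\gamma(f)\Delta(e,f)\ge\tfrac12.\tag{1}$$
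Minimizing $\|\sigma\|$ subject to (1) is a linear program of polynomial size, with the usual shortest-path constraints. Take an optimal $\sigma$, and put $k'=\lceil\|\sigma\|\rceil$. Choose $\delta$ such that $1/\delta=O(\log(k'+1))$ is a multiple of 64 and $(25/24)^{1/(16\delta)}>3072k'$.

Call $v$ *thin* if $y(v)<\delta$. Let $G$ be the graph whose nodes are the edges having a thin variable. Two nodes sharing a thin $v$ are joined by a link of length $y(v)$. All distances below are taken in $G$. A set $Y$ of diameter at most $1/4$ has $\Delta\le1/4$ on $Y\times Y$. By (1), $\frac34\gamma(Y)^2\le\frac12$, so $\gamma(Y)<5/6$.

*Centers.* Declare each component of $G$ of diameter at most $1/4$ to be a *cluster*. In any other component, every ball of radius $1/32$ has $\sigma$-weight at least $1/128$. To see this, take a shortest path, with as few links as possible, from the center of the ball to a node at distance above $1/64$. Stop it when its length first exceeds $1/64$. An edge contains the variables of at most two of its links, since otherwise there is a shortcut. Every edge containing one of these variables lies in the ball. So the length of the path is at most twice the weight of the ball.

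In these components choose a maximal set of *centers* at pairwise distance above $1/16$. There are at most $128k'$ centers, and their balls of radius $1/16$ cover the components.

*Ball growing.* Process the centers in turn. Let $g(r)$ be the $\gamma$-weight of the nodes not yet removed that lie within distance $r$ of the current center. If $g(1/16)<1/(3072k')$, skip the center. Otherwise the choice of $\delta$ gives an $r\in[1/16,1/8]$ with $g(r+\delta)\le\frac{25}{24}g(r)$. Make the remaining nodes within distance $r$ a cluster, and remove all nodes within distance $r+\delta$.

The nodes removed outside clusters weigh at most $1/24$. So do the nodes left over around skipped centers. Clusters have diameter at most $1/4$, and different clusters are more than $\delta$ apart.

*The sweep.* Let $s$ be $\sigma/\delta$ rounded up to a positive multiple of $1/m$. Variables that are not thin have $x(v)\ge1$, so edges outside $G$ are not live. If those edges weigh at least $1/24$, take $d\equiv0$.

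Otherwise the clusters weigh at least $21/24$ in total, and each weighs less than $20/24$. Some union $U$ of clusters then has weight between $1/24$ and $20/24$, and the other clusters weigh at least $1/24$. Put $d(e)=\min(1,\mathrm{dist}(e,U)/\delta)$ on $G$, and $d(e)=0$ elsewhere. This is a sweep. It is balanced because $d=0$ on $U$ and $d=1$ on the other clusters. □

**The plan.** Before the search we build a complete binary tree of depth $D$, called the *plan*. Its root has weights $\gamma\equiv1/m$. Each inner node $u$ receives from Lemma 1 a sweep $(s_u,d_u)$ balanced for $\gamma_u$. Its children $u0$ and $u1$ have weights
$$\gamma_{ub}=\theta^2\gamma_u\mathbf 1_{E_u^b}+s_u .$$
Let $K=O(k\log(k+1))$ be the largest $\|s_u\|$. Since $k\le m$, we can fix $D=O(\log M)$ in advance so that $\theta^{2D}>50Km$. The plan has $M^{O(1)}$ nodes.

For a threshold $t$, the two *sides* at $u$ are the set $F_u^0(t)$ of live edges with $d_u(e)<t$ and the set $F_u^1(t)$ of the other live edges. Note that $F_u^b(t)\subseteq E_u^b$. The next quantity measures how long two edges tend to stay on the same side. Put $Q_u\equiv1$ at leaves, and elsewhere
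$$Q_u(e,f)=1+\theta\,\mathbf E_t\sum_{b}\mathbf 1[e,f\in F_u^b(t)]\,Q_{ub}(e,f).\tag{2}$$

**Lemma 2.**

(a) No edge belongs to $E_u^b$ for every step $u\to ub$ of a path from the root to a leaf.

(b) For all $u$ and $e$, $\ \sum_f\gamma_u(f)Q_u(e,f)\le5050K$.

**Proof:** Since $\frac{23}{24}\theta^2<0.98$, induction gives $\|\gamma_u\|\le50K$. An edge violating (a) would have weight at least $\theta^{2D}/m>50K$ at the leaf.

For (b), induct from the leaves. For each $t$, the edge $e$ is on at most one side $b$, and on that side $\gamma_u\le\theta^{-2}\gamma_{ub}$. So the sum is at most $50K+5050K/\theta=5050K$. □

### A.2 Finding a Separator during Search

Fix a sweep. The *class* $\kappa(v)$ is the least $i\ge0$ with $x(v)\ge2^{-i}$, so $\kappa(v)\le L$. For $v$ of class $i$, fix a multiple $p(v)$ of $2^{-i}$ such that
$$|p(v)-d(e)|\le2\cdot2^{-i}\quad\text{for all }e\ni v.$$
For $i\ge1$ this is possible because $x(v)<2^{1-i}$. For $i=0$ take $p(v)=0$.

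Variables with the same class and the same $p$ form a *block*. An edge meets at most five blocks of each class. The *parents* of $v$ are its neighbors of smaller class and its lower-numbered neighbors in its own block. A set is *closed* if it contains the parents of its members.

Let $z$ be a cell of level at least $i$, where $i\le L$. Let $c_i(z)$ be the multiple of $2^{1-i}$ nearest to the midpoint of $z$. Every point of $z$ is within $2^{-i}$ of it. Define the *window*
$$W_i(z)=\{v:\ \kappa(v)=i,\ |p(v)-c_i(z)|\le9\cdot2^{-i}\}.$$
It is a union of blocks, and it depends only on the level-$i$ cell containing $z$.

**Lemma 3.**

(a) If $i<j$, every class-$i$ neighbor of a variable in $W_j(z)$ is in $W_i(z)$.

(b) If two cells of the same level meet at an odd multiple of $2^{-i}$, all their windows other than $W_i$ coincide.

(c) If $z$ is final with midpoint $t$, and a connected set $C$ avoids all windows of $z$, then all edges meeting $C$ lie on one side $F^b(t)$.

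**Proof:** (a) Pass from the neighbor to a shared edge, then to the variable, to $c_j(z)$, to $z$ and to $c_i(z)$. The total distance is at most $3\cdot2^{-i}+12\cdot2^{-j}\le9\cdot2^{-i}$.

(b) The nearest multiple of $2^{1-j}$ changes only at odd multiples of $2^{-j}$.

(c) All variables of class 0 are in $W_0(z)$, so the edges meeting $C$ are live. A class-$i$ variable with edges on both sides has $|p(v)-t|\le2\cdot2^{-i}$, and so lies in $W_i(z)$. The claim follows from connectivity. □

**The walk.** A *state* is a pair $(z,i)$, where $z$ is a cell of level at least $i$. The walk starts at $([0,1],0)$ and stops at a final cell. A *move* from $(z,i)$ has two parts.

First, with probability $1/2$, replace $z$ by the level-$i$ cell containing it. Call the resulting cell the *base*. (A final cell is its own base.) Second, choose uniformly among the two halves and the two endpoints of the base:

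- A half $z'$ leads to $(z',\text{level of }z')$.
- An endpoint inside $(0,1)$ is an odd multiple of some $2^{-i'}$. It leads to $(z',i')$, where $z'$ is the adjacent cell of the same level across that endpoint.
- The endpoints 0 and 1 lead to $(\text{base},0)$.

On entering a non-final state $(z,i)$, we *explore*, in numerical order, the variables of $W_i(z)$ not yet explored during this walk. By Lemma 3(b) and induction, the other windows of $z$ have already been explored. By Lemma 3(a), the explored set is therefore closed at all times. When the walk stops, the explored set is a union of blocks that contains all windows of the final cell.

Put $\eta=2^{-L-1}$.

**Lemma 4.**

(a) The walk ends in a uniformly random final cell, after at most $4(L+1)$ moves on average.

(b) There is an absolute constant $c$ with the following property. If $z$ is not final and a final cell $\ell$ is within $13\cdot2^{-i}$ of $z$, then the walk from $(z,i)$ ends in $\ell$ with probability at least $2^i\eta/c$.

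**Proof:** Successive bases form a finite absorbing Markov chain. Suppose the base is uniform on level $j\le L$. With probability $1/2$ the next base is uniform on level $j+1$. Otherwise one of the $2^{j+1}$ pairs (cell, endpoint) is used, each with probability $2^{-j}/4$. There are two equally likely cases.

- No replacement follows. Then every level-$j$ cell results from exactly two pairs.
- A replacement follows. Then every cell of level $1,\dots,j$ results from exactly one pair, and $[0,1]$ results from two.

So the next base is uniform within each level. For $i<j$, it has level at most $i$ with probability $2^{i-j}/4$.

Let $a_j$ be the expected number of visits to level $j$. The chain passes from levels $\le i$ to levels $>i$ once more often than it passes back. Hence
$$\frac{a_i}2=1+\sum_{j=i+1}^{L}\frac{a_j2^{i-j}}4\le1+\frac14\max_j a_j .$$
Thus every $a_j\le4$, and (a) follows.

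For (b), let $P(z)$ be the probability of ending in $\ell$ from base $z$. By uniformity, $P$ has average $\eta$ on each level, and a level-$j$ cell is visited $a_j2^{-j}$ times on average. Conditioned on ending in $\ell$, the expected number of visits to level $j$ is therefore $\sum_z a_j2^{-j}P(z)/\eta=a_j$.

Consecutive bases intersect, and all bases after the last one of level $i$ have larger level. So the distance from that last base to $\ell$ has conditional expectation at most $\sum_{j>i}4\cdot2^{-j}\le4\cdot2^{-i}$. With conditional probability at least $1/2$, the chain visits one of the at most 20 level-$i$ cells within $8\cdot2^{-i}$ of $\ell$. Summing over these cells gives
$$\sum_{z'}4\cdot2^{-i}P(z')\ge\eta/2,$$
so one of them has $P(z')\ge2^i\eta/160$.

From $(z,i)$, the base is the level-$i$ cell containing $z$ with probability at least $1/2$. From there $z'$ is a bounded number of sideways steps away, and each step has probability at least $1/8$. □

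We now choose the moves instead of drawing them. Suppose each edge has a known *budget* $\beta(e)\ge0$. In a non-final state $(z,i)$, an adversary may spend from the budget of any edge whose position is within $13\cdot2^{-i}$ of $z$. Each unit spent costs us $2^i$, and we see the spending before we move. In addition, each move costs $\tau>0$, and ending at threshold $t$ costs a known amount $G(t)\ge0$.

**Lemma 5.** The moves can be chosen, in polynomial time each, so that the total cost never exceeds $\mathbf E_tG(t)+c\|\beta\|+4(L+1)\tau$.

**Proof:** Fix for each edge a final cell $\ell_e$ containing $d(e)$. In state $q$, with remaining budgets $\beta'$, consider the potential
$$\text{cost so far}+\frac c\eta\sum_e\beta'(e)\Pr\nolimits_q[\text{end in }\ell_e]+\mathbf E_q[G(t)+\tau\cdot\text{remaining moves}],$$
where probabilities refer to the random walk from $q$. By Lemma 4(a), it starts at no more than the claimed bound. By Lemma 4(b), spending does not increase it. It equals its own average after a random move, so some move does not increase it. The probabilities and expectations solve linear systems of size $M^{O(1)}$. The walk ends because $\tau>0$. □

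### A.3 Complexity Results

**The branching rule.** Along each branch the rule works in *stages* $1,2,\dots$. A stage performs one steered walk for the sweep at a node $u$ of the plan, beginning with the root. Let $X_j$ be the set explored in stage $j$. A variable may be explored in several stages.

If the next variable to be explored lies outside the current component $C$, it is explored without branching. If it lies in $C$, it is returned as the branching variable. Each resulting recursive call gets its own copy of the rule's data, finishes exploring that variable, and continues. Thus $C$ never contains an explored variable.

When the walk ends at threshold $t$, Lemma 3(c) puts all edges meeting $C$ on one side $F_u^b(t)$. This is the *chosen side*, and the next stage uses the node $ub$. By Lemma 2(a) a leaf is never reached, so the rule always returns a variable. It remains to define the costs that steer the walks.

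**Labels.** The *label* of $v\in X_j$ in stage $j$ has two parts:

- its value, or $*$ if it is unassigned after being explored;
- the bits $\mathbf 1[v\in X_i]$ for $i<j$.

A variable that receives $*$ is outside $C$ and is never assigned later on the branch. So labels do not change.

Let $w_i(e)$ be one plus the number of blocks of stage $i$ that meet $e$ and lie in $X_i$. Put
$$\omega_j(e)=\prod_{i<j}w_i(e),\qquad \epsilon=\frac1{404},\qquad c'=1+\frac{10c}\epsilon.$$
We shall maintain the bound
$$\|\omega_j\|\le m\,(c')^{j-1}.\tag{3}$$

**Lemma 6.** For each inner node $u$ and edge $e$, one can compute a table $T_{u,e}$ of $M^{O(1)}$ labelings of $e$ with the following property. At every moment of a stage $j$ at $u$ that satisfies (3), the labels on $e\cap X_j$ agree with a row of $T_{u,e}$.

**Proof:** The node $u$ determines the sweeps of stages $1,\dots,j$. The intersection of $e$ with a closed set consists of all variables of $e$ below some class, together with initial segments of the at most five blocks of that class. So there are at most $(L+1)(n+1)^5$ possibilities. For a completed stage only whole blocks occur, and at most 32 possibilities have a given value of $w_i(e)$.

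By (3), $\prod_{i<j}w_i(e)\le P:=m(c')^D$. The number of possible sequences $(e\cap X_i)_{i<j}$ is therefore at most
$$P^2\Big(32\sum_{w\ge1}w^{-2}\Big)^D=M^{O(1)}.$$

As long as $e$ meets $C$, its unassigned variables are all in $C$, so each is assigned when first explored. Once $e$ misses $C$, no more of them are assigned. Hence the assigned part of $e$ has the form $e\cap(X_1\cup\dots\cup X_{i-1}\cup X')$, where $i\le j$ and $X'$ is closed for stage $i$. By line 3 of the algorithm, its values agree with a tuple of $R_e$.

List one row for each choice of the sequence, of $i$, of $e\cap X'$ and of the tuple. □

**Charges and loads.** For an explored $v$ and an edge $e\ni v$, consider the rows of $T_{u,e}$ that agree with the labels of the parents of $v$ in $e$. Let $\pi_e(v)>0$ be the fraction of these rows that give $v$ its label.

A *leader* is a variable of positive class with no parent in its own block. If it has parents, fix one of largest class as its *guide*. Its *gap* is its class minus the class of its guide, or simply its class if it has no guide. A leader becomes *exposed* when its guide is explored, or at the start of the stage if it has no guide.

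During a stage, every edge $e\ni v$ is *charged*:

1. $\log(1/\pi_e(v))$, rounded up to a multiple of $1/n$, when $v$ is explored;
2. the gap of $v$, when $v$ is a leader and is explored;
3. the amount 2, when $v$ is a leader and becomes exposed.

A charge of $a$ to $e$ in state $(z,i)$ of stage $j$ adds $2^is_u(e)\,a$ to the *load* $\nu_j(e)$.

**Lemma 7.** An edge charged in state $(z,i)$ has position within $13\cdot2^{-i}$ of $z$. There is an integer $\Lambda=O(\log M)$ that bounds the total charge to any edge in a stage satisfying (3).

**Proof:** An edge containing a variable of $W_i(z)$ has position within $12\cdot2^{-i}$ of $z$. A leader $v$ exposed by that variable has class above $i$, so its edges are at most $x(v)\le2^{-i}$ further away. For $i=0$ the distance claim is trivial.

Fix a row that agrees with the labels on $e\cap X_j$. Let $r_i$ be the number of rows that agree with it on all variables of $e$ of class below $i$. Over the explored variables of $e$ in one block of class $i$, the product of the $\pi_e(v)$ telescopes to at least $r_{i+1}/r_i$. With five blocks per class, charges of the first kind total at most $5\log|T_{u,e}|+1$.

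An edge contains at most one leader per block, hence at most five per class. The gap of a class-$i$ leader in $e$ is at most $i$ minus the preceding class present in $e$, or $i$ if there is none. So the other two kinds total at most $5L+10L$. □

**Steering.** Put $A=cK\Lambda/\epsilon$ and $B=20200A$. Both are $O(K\log M)$. For $i<j$, let $\nu_i^j$ be $\nu_i$ restricted to the edges that were on the chosen side in all of the stages $i+1,\dots,j-1$.

**Lemma 8.** The walks can be steered so that, on every branch and in every stage $j$, the bound (3) holds, the walk makes $O(L)$ moves, and
$$\|\nu_j\|\le A,\qquad Z_j:=\sum_{i<j}\|\nu_i^j\|\le2B.$$

**Proof:** Let $u$ be the node of stage $j$. We also maintain
$$\Psi_j:=\sum_{i<i'<j}\ \sum_{e,f}\nu_i^j(e)\,\nu_{i'}^j(f)\,Q_u(e,f)\le B^2 .$$
This bound and (3) hold for $j=1$. Assume that they hold for $j$, and that $\|\nu_i\|\le A$ for all $i<j$. Since $Q_u\ge1$,
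$$Z_j^2\le2\Psi_j+AZ_j\le2B^2+BZ_j,$$
so $Z_j\le2B$.

The following two functions are known when the stage begins:
$$G(t)=\sum_b\sum_{i<i'<j}\ \sum_{e,f\in F_u^b(t)}\nu_i^j(e)\,\nu_{i'}^j(f)\,Q_{ub}(e,f),$$
$$h(f)=\sum_b\sum_{i<j}\sum_e\nu_i^j(e)\,Q_{ub}(e,f).$$
Whichever side is chosen, $\Psi_{j+1}\le G(t)+\sum_fh(f)\nu_j(f)$. By (2), $\mathbf E_tG(t)\le B^2/\theta$. Since $s_u\le\gamma_{ub}$, Lemma 2(b) gives
$$\sum_fs_u(f)h(f)\le2\cdot5050K\,Z_j\le20200KB.\tag{4}$$

Define the cost of the stage to be
$$\frac{G(t)+\sum_fh(f)\nu_j(f)}{B^2}+\frac{\|\nu_j\|}A+\frac{\epsilon\sum_e\omega_j(e)(w_j(e)-1)}{10c\,\|\omega_j\|}+\frac{\epsilon\cdot\text{moves}}{4(L+1)}.\tag{5}$$
This cost has the form required by Lemma 5. Lemma 7 covers the charges. Completing a class-$i$ block that meets $e$ raises $w_j(e)$ by $2^i\cdot2^{-i}$, and the numbers $2^{-i}$ sum to at most 10 over the blocks meeting $e$. So it suffices to take
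$$\beta(e)=\Lambda s_u(e)\Big(\frac{h(e)}{B^2}+\frac1A\Big)+\frac{\epsilon\,\omega_j(e)}{c\,\|\omega_j\|}.$$
By (4) and the choice of $A$ and $B$, we have $c\|\beta\|\le3\epsilon$. Lemma 5 therefore keeps the cost at most $1/\theta+4\epsilon=1$.

Each of the four terms of (5) is then at most 1. In order, they give $\Psi_{j+1}\le B^2$, $\ \|\nu_j\|\le A$, $\ \|\omega_{j+1}\|\le c'\|\omega_j\|$, and $O(L)$ moves. □

The rule is now fully specified. The plan, the tables and the numbers $Q_u(e,f)$ are computed in time $M^{O(1)}$, and so is each choice of a variable.

**Proof of Theorem 1:** Algorithm 1 is correct by distributivity, because the value of a call depends only on its key. Each key is expanded at most once, with $M^{O(1)}$ work outside its recursive calls. So it suffices to count the expanded keys. We describe a random experiment, depending only on the instance, that outputs each of them with probability at least $M^{-O(K)}$.

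Consider a call $\mathrm{Solve}(C,\alpha)$ that branches on $v_0$ during stage $J$. Let $X_J$ be the set explored in that stage before $v_0$. For $0\le j\le J$, let $C_j$ be the component of $H-(X_{j+1}\cup\dots\cup X_J)$ that contains $v_0$. Every assigned variable has been explored and no variable of $C$ has, so $C_0=C$.

The experiment first guesses $v_0$, the node of stage $J$, and the moves made so far in that stage. There are $O(L)$ moves with eight choices each, so the guess is right with probability at least $M^{-O(1)}$. It determines $X_J$, $C_J$ and the sweeps of all stages.

The experiment then runs rounds $j=J,\dots,1$. Suppose all its choices so far are right. At the start of round $j$ it knows $C_j$. For each variable of $\partial C_j$, it also knows a label from a stage later than $j$. That label tells whether the variable is in $X_j$ and, if so, gives its label in stage $j$. This holds initially because $\partial C_J=\emptyset$.

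The round has two steps. Each handles variables in order of class and then number, so the information needed about parents is available. The experiment stops without output if a step is undefined.

*Step 1: find $X_j\cap C_j$.* This set is already known if $j=J$. Otherwise $X_j$ is a closed union of blocks that contains class 0. A variable with a parent in its own block copies the membership of that parent. A leader whose guide is outside $X_j$ is also outside.

The remaining variables of positive class are exposed leaders. Include a leader $v$ of gap $g$ with probability $2^{-g}$. The negative logarithm of the probability of being right is $g$ if $v\in X_j$, and at most $2\cdot2^{-g}$ otherwise. Since $2^{\kappa(v)}x(v)\ge1$, these amounts are at most the loads created by the charges of $v$ of the second and third kind, respectively.

*Step 2: find the labels on $X_j\cap C_j$.* For each such $v$, choose $e\ni v$ with probability $s(e)/x(v)$. Choose a uniformly random row of its table that agrees with the parents of $v$ in $e$, and copy the label of $v$. By concavity, the negative logarithm of the probability of being right is
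$$-\log\sum_{e\ni v}\frac{s(e)}{x(v)}\pi_e(v)\le\sum_{e\ni v}2^{\kappa(v)}s(e)\log\frac1{\pi_e(v)}.$$
This is at most the load created by the charges of $v$ of the first kind.

Now $C_{j-1}$ is the component of $C_j\setminus X_j$ containing $v_0$, and
$$\partial C_{j-1}\subseteq\partial C_j\cup(X_j\cap C_j).$$
So the next round can begin. After round 1 the experiment knows $C$ and the values on $\partial C$, and it outputs this key.

All loads used in round $j$ lie on edges that meet $C_j$. For $j<i<J$, the set $C_j$ is connected, avoids $X_i$ and contains $v_0$. By Lemma 3(c), these edges were on the chosen side in stage $i$. So a round $j<J$ uses load at most $\|\nu_j^J\|$, and round $J$ uses at most $A$. By Lemma 8, all rounds succeed with probability at least $2^{-A-2B}=M^{-O(K)}$.

The probabilities of distinct outputs sum to at most 1. Hence at most $M^{O(K)}$ keys are expanded. □

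**Proof of Theorem 2:** Without the cache, only the precomputed data and the stack are stored. Distinct calls have distinct pairs $(C,\alpha)$. To generate such a pair, guess $v_0$, the current node, and the moves of all stages. This has $M^{O(D)}$ outcomes and determines every $X_j$.

Then apply Step 2 to the whole of each $X_j$. This succeeds with probability at least $2^{-A}$ per stage. The labels determine $\alpha$, and together with $v_0$ they determine $C$. So there are at most $M^{O(D)}2^{AD}=M^{O(K\log M)}$ calls. □

**Proof of Theorem 3:** Let $R_e$ be the set of assignments to $e$ that satisfy the clauses allotted to $e$. It has at most $N$ members. If it is empty, the tree of $e$ refutes $\phi$. Otherwise run the search of Theorem 1.

Attach to each expanded key the reduced clauses allotted to the edges that meet its component. When a value is rejected because of $e$, continue branching according to the tree of $e$. Every leaf reached then has an empty clause. We obtain an acyclic graph of formulas, of the claimed size, with $\phi$ at the top. Each formula is *obvious* (it has no clauses or has an empty clause), or splits into variable-disjoint parts, or branches on a variable.

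These formulas may have finer components than the cover has. Define inductively a component of one of them to be *good* if it has a variable such that, for both values, the reduced component is obvious, has a good unsatisfiable component, or has only good components. We claim that for every non-obvious $\psi$ in the graph:

- if $\psi$ is satisfiable, all its components are good;
- otherwise, one of its unsatisfiable components is good.

Induct from the bottom. Splits, and branches on variables absent from $\psi$, are immediate. So suppose $\psi$ branches on a variable of its component $\chi$.

If $\psi$ is satisfiable, its other components occur in a satisfiable child and are good. Any empty clause or unsatisfiable component of a child comes from $\chi$, so $\chi$ is good too. If $\psi$ is unsatisfiable, each child has an empty clause or a good unsatisfiable component. Either one of these is already a component of $\psi$, or both come from $\chi$, which is then unsatisfiable and good. This proves the claim.

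Let #DPLL-Cache choose a good unsatisfiable component when it has one, and any component otherwise. It branches on the variable that witnesses goodness. Then only good components are expanded, each at most once. All of this is computable from the graph.

Finally, for each expanded key of value zero, derive a clause falsified by its boundary assignment. Each value of the branching variable supplies a clause, either from a child key of value zero or from the tree of the rejecting edge. Resolve the two clauses, or keep one that omits the variable. At the top this gives the empty clause. □

### A.4 Comparing Algorithms

**Proof of Theorem 4:** For a fractional independent set $\mu$ and an integer $N$, let $I_\mu$ give each variable $\lceil N^{\mu(v)}\rceil$ values and list all tuples on every edge. Its size is $O(N)$.

(a) Take $\mu$ attaining $k=\mathrm{adw}(H)$. Follow any full assignment through the expanded keys. The sets $\partial C\cup\{v\}$ that it meets, where $v$ is the branching variable, form a tree decomposition. One of them has $\mu$-weight at least $k$. The corresponding pair (key, value of $v$) agrees with at most a fraction $N^{-k}$ of all assignments. So the search handles at least $N^k$ such pairs.

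(b) For each $S\subseteq V$, choose $\mu_S$ maximizing $\mu(S)$. Take the instances $I_{\mu_S}$ on disjoint domains and unite their tables. The size is still $O(N)$. Every tree decomposition has a bag $S$ with $\mu_S(S)\ge\mathrm{fhw}(H)$, and at least $N^{\mu_S(S)}$ assignments to that bag extend to solutions. □

**Proof of Theorem 5:** (a) Take $2^r$ groups of $r$ variables, so that $n=r2^r$. Let $\phi_i$ consist of the $2^{r-1}$ clauses stating that group $i$ has even parity. The formula contains every $\phi_i$. It also contains the disjunction of each clause of $\phi_i$ with each clause of $\phi_j$, for all $i\ne j$. It has polynomial size and $2^{n-n/r}$ solutions.

Let #DPLL-Cache assign the groups one after another. An odd assignment to a group gives an empty clause, and all even assignments leave the same formula. So at most $2^r$ formulas are expanded per group.

Any two variables share a clause, so every tree decomposition has a bag containing all of them. A fixed-decomposition algorithm therefore takes a step for every solution.

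For DDP, consider any part of a solution. Each unfinished group has an unsatisfied clause that contains all its unassigned variables, and the added clauses join any two such groups. The reduced formula is thus connected and mentions every unassigned variable. So DDP never decomposes it, and reaches each solution at a separate leaf.

(b) Fix an integer $q>2/\varepsilon$, and let $\ell$ be large. Take $n_0=q\ell\lfloor2^\ell/(q\ell)\rfloor$ *data variables*, in groups of $q\ell$. A *pointer* is a set of $\ell$ variables from one group. There are polynomially many pointers. Add $O(\ell)$ *selector variables*, and fix a surjection from their assignments to the pointers. For each pointer $P$, fix a surjection from the assignments of $P$ to the data variables outside $P$. Call the image of an assignment its *target*.

For each selector assignment $\sigma$ and each assignment $p$ to its pointer, include the clause stating that $\sigma$ and $p$ imply that the target of $p$ is true. #DPLL queries the selector, then the pointer, then the target. Its tree has polynomial size.

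Now fix a static ordering. By averaging, the last $n_0/q$ data variables contain a pointer $P$. Let $\sigma$ select $P$, and let $Y$ be the set of the other $n_0-n_0/q$ data variables. Follow the ordering through the last variable of $Y$, setting selector variables according to $\sigma$ and the variables of $Y$ arbitrarily.

Throughout, all remaining clauses share an unassigned selector variable or all contain $P$. So the formula is connected and has no empty clause. It also mentions every unassigned variable. At the end, a clause for $\sigma$ with target $y\in Y$ remains exactly when $y$ is false, and its selector and pointer literals distinguish it from all other clauses.

We thus reach $2^{|Y|}$ different formulas. Each is expanded at some time, since a cache hit on the way means that the same formula was expanded earlier on the same variable. For large $\ell$ we have $|Y|\ge(1-\varepsilon)n$. □
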